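# Beyond a Single Order: Polynomial-Time Learning of Sums of Tensor Trains

Claude

*Autonomous unpublished manuscript*

## Abstract

A tensor train, equivalently a layered weighted automaton or a read-once oblivious algebraic branching program, can be learned exactly in polynomial time once its mode order is given. This guarantee is lost when two trains with different orders are added, since the sum can have exponential width in every order. We prove that, for every fixed $c$, a sum of $c$ tensor trains in arbitrary given orders can be learned in polynomial time, over any field and in the worst case. From rank-one measurements, our algorithm returns $c$ trains of polynomial width, in the same orders, whose sum is the target. An individual component is recovered exactly whenever it is incoherent with the other orders. We also give a deterministic polynomial-time learner that uses membership and equivalence queries. In particular, the exclusive-or of a constant number of ordered binary decision diagrams with different orders is exactly learnable.

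## 1 Introduction

Tensor trains (TT) describe an array with exponentially many entries by a product of small matrices (Oseledets 2011). They contain hidden Markov models and ordered binary decision diagrams (OBDDs). In algebraic complexity they are called read-once oblivious algebraic branching programs (ROABPs). Their learnability rests on one fact: every unfolding along the mode order has low rank. Query algorithms (Beimel et al. 2000), spectral methods (Hsu, Kakade, and Zhang 2012) and cross approximation (Oseledets and Tyrtyshnikov 2010) all use it.

A single order, however, need not suit the whole target. For example, a mixture of two hidden Markov models may scan an image by rows in one component and by columns in the other. Reordering the modes does not help in general: some sums of two small trains require exponential width in every order (Kayal, Nair, and Saha 2016). Whether such a sum is zero can be decided in polynomial time (Gurjar et al. 2017). To our knowledge, the corresponding learning question has remained open even for two components: *Can a sum of tensor trains with different orders be learned in polynomial time?*

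We answer this question affirmatively for every constant number of components. First, we show how to learn an automaton in one order modulo tensors that are simple in the other orders. Next, we prove that products of a bounded number of such automata span a space of polynomial dimension that contains one component, up to terms that the other components can absorb. This gives a proper learning algorithm (Theorem 1) and a condition for exact recovery of a component (Corollary 1). Finally, an online form of the first step gives exact learning from membership and equivalence queries (Theorem 2). All proofs are in the supplementary material after the references.

### 1.1 Related Works

Query learning of automata began with Angluin (1987). It was extended to OBDDs of known order (Gavaldà and Guijarro 1995), to weighted automata (Bergadano and Varricchio 1996; Beimel et al. 2000), and to ROABPs of known order (Klivans and Shpilka 2006; Forbes and Shpilka 2013). These algorithms build a hypothesis in one order, so they can take exponential time on a sum of two trains. Like them, we assume that the orders are given. Finding an optimal order is NP-hard already for one train (Bhargava et al. 2024).

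For sums in different orders, the closest work is that of Gurjar et al. (2017). They give a polynomial-time identity test when the summands are presented explicitly, and a hitting set of quasi-polynomial size. Their test reads linear dependencies off one summand and checks them on the others. A learner has no access to any summand and must find usable dependencies from the sum alone. Recently, Kaplan, Shpilka, and Tal (2026) reconstructed sums $\sum_{j\le c}\alpha_jf_j^e$ of powers of ROABPs. For arbitrary orders they need $e>(c+1)^4\Delta$, where $\Delta$ bounds the total degree of the $f_j$. For small powers they need a common order. We treat $e=1$ with different orders.

Other worst-case algorithms for sums concern a small number of product terms, as in multilinear circuits of depth three (Bhargava, Saraf, and Volkovich 2021; Peleg, Shpilka, and Volk 2024) or of depth four with two terms (Gupta, Kayal, and Lokam 2012). They do not need an order, but their summands are much more restricted than trains. The framework of Garg, Kayal, and Saha (2020) allows many summands under non-degeneracy assumptions. Our two theorems make no such assumption.

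## 2 Tensor Trains

Let $\mathbb F$ be a field and $\Sigma$ an alphabet of size $d\ge2$. For a set of modes $X\subseteq[n]$, let $\mathcal F(X)$ be the space of tensors $u:\Sigma^X\to\mathbb F$, with $\mathcal F(\emptyset)=\mathbb F$. For $I\subseteq X$ and $a\in\Sigma^I$, the restriction $u|_a\in\mathcal F(X\setminus I)$ fixes the modes in $I$ to $a$. A linear functional $\varphi$ on $\mathcal F(I)$ acts by contraction: $\varphi u=\sum_a\varphi(a)\,u|_a$.

A *train* in the order $i_1,\dots,i_r$ is a representation
$$u(x)=M_1(x_{i_1})M_2(x_{i_2})\cdots M_r(x_{i_r}),$$
where the first matrix is a row and the last is a column. Its width is the largest matrix dimension.

Fix orders $\pi_1,\dots,\pi_c$ of $[n]$. They induce orders on every $X$. Let $\operatorname{rk}_S(u)$ be the rank of the unfolding with row modes $X\cap S$ and column modes $X\setminus S$, and put
$$\operatorname{wd}_j(u)=\max\{\operatorname{rk}_S(u):S\text{ is a prefix of }\pi_j\}.$$
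For $w\ge1$, a tensor has a train of width at most $w$ in order $\pi_j$ if and only if $\operatorname{wd}_j(u)\le w$ (Nisan 1991; Oseledets 2011). By the corresponding facts for matrix rank, $\operatorname{wd}_j$ is subadditive, does not increase under restriction, and is submultiplicative for products on disjoint modes.

Running time counts field operations and queries. In the proofs we may assume that $\mathbb F$ is infinite. Indeed, we can analyze the algorithms over the algebraic closure. They build their hypotheses by Gaussian elimination on data from $\mathbb F$, so the outputs stay in $\mathbb F$.

## 3 Multi-Order Tensor Train Decomposition

In this section we define the model and derive the algorithm.

### 3.1 Formulation

**Definition 1 (Multi-order sums).** On any set of modes, let
$$\mathcal C_c(w)=\{u_1+\dots+u_c:\operatorname{wd}_j(u_j)\le w\text{ for all }j\},\qquad \mathcal C_0(w)=\{0\}.$$

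These classes are closed under scaling and restriction, and $\mathcal C_c(w)+\mathcal C_c(w')\subseteq\mathcal C_c(w+w')$. The recursion requires a problem about several tensors at once.

**Definition 2 (Good vectors).** A *family* with $m$ members is a linear map $H:\mathbb F^m\to\mathcal F(X)$. Its members are the images of the standard basis vectors. A vector $\lambda$ is *$(c,w)$-good* if $H\lambda\in\mathcal C_c(w)$.

We seek a subspace $\Lambda$ that contains all good vectors, together with a decomposition of $H\lambda$ into $c$ trains for each basis vector $\lambda$ of $\Lambda$. Learning $f\in\mathcal C_c(w)$ is the case $m=1$, $H1=f$.

**Remark 1.** The subspace may contain vectors that are not good, and the returned trains may be wider than $w$. This slack lets us avoid exact rank minimization.

**Remark 2.** For $c=0$ the task is to compute $\ker H$. We first treat this as an oracle operation. It is the only way in which Algorithm 2 below accesses the target.

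### 3.2 Algorithm

Label the modes of $X$ as $1,\dots,r$ in the order $\pi_c$, and write $(k,l]=\{k+1,\dots,l\}$. The first procedure builds an automaton that starts after mode $k$. It maintains sets $A_l\subseteq\Sigma^{(k,l]}$. For $z\in(\mathbb F^m)^{A_l}$, $\mu\in\mathbb F^m$ and $b\in A_{l-1}\times\Sigma$, define
$$\langle z\rangle=\sum_{a\in A_l}(Hz_a)|_a,\qquad H_b(\mu,z)=(H\mu)|_b-\langle z\rangle .$$
Thus $H_b$ is a family whose members are, up to sign, restrictions of members of $H$.

> **Algorithm 1: $\mathrm{Table}_c(H,w,k)$**
>
> **Initialize:** $N=m^2w^2+1$, $w'=w(w^2+1)$ and $\Lambda=\mathbb F^m$. Let $A_k$ consist of the empty assignment, and let $A_l=\emptyset$ for $l>k$.
>
> **Repeat:**
>
> 1. For every $l>k$ and $b\in A_{l-1}\times\Sigma$, request a subspace $K_b$ containing all $(c-1,w')$-good vectors of $H_b$. Put
> $$\Lambda_b=\{\mu\in\Lambda:(\mu,z)\in K_b\text{ for some }z\in\Lambda^{A_l}\}.$$
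> 2. If every $\Lambda_b$ equals $\Lambda$, stop: the table is *closed*. Otherwise choose $l,b$ with $\Lambda_b\ne\Lambda$. Add $b$ to $A_l$, and store a nonzero linear form $\eta_b$ on $\Lambda$ that vanishes on $\Lambda_b$.
> 3. If $|A_l|=N$, divide the list $(\eta_b)_{b\in A_l}$ into blocks by repeatedly removing a maximal independent sublist. Find $w^2+1$ blocks with the same span. Replace $\Lambda$ by the common zeros of that span, and empty all sets $A_i$ with $i>k$.

**Proposition 1.** *For any valid answers to its requests, Algorithm 1 is well defined and makes at most $mnN+1$ passes. Each pass has at most $ndN$ requests, on families with at most $mN$ members. At all times $\Lambda$ contains every $(c,w)$-good vector.*

For a closed table, choose linear maps $s_b:\Lambda\to\Lambda^{A_l}$ with $(\mu,s_b\mu)\in K_b$. Define transitions $T_l(\sigma):\Lambda^{A_{l-1}}\to\Lambda^{A_l}$ by $T_l(\sigma)z=\sum_{a\in A_{l-1}}s_{a\sigma}z_a$. The definition of $H_b$ gives
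$$\langle z\rangle|_{x_l=\sigma}=\langle T_l(\sigma)z\rangle+\sum_{a\in A_{l-1}}H_{a\sigma}(z_a,s_{a\sigma}z_a).\tag{1}$$

Iterating (1) gives a small program for $H\lambda$. It does not give a sum of trains, because each error term is multiplied by a function of the modes already read. That function can have exponential width in the other orders. We therefore allow the automaton to restart.

**Definition 3 (Ladder).** A *ladder* $L$ consists of subspaces $L_{k,l}\subseteq\mathcal F((k,l])$, for $0\le k\le l\le r$, with $L_{k,k}=\mathbb F$ and $L_{k,l}\subseteq L_{k,l-1}\otimes\mathcal F(\{l\})$ for $l>k$. Its *piecewise spaces* are $E_{k,0}(L)=0$ and
$$E_{k,t}(L)=L_{k,r}+\sum_{l>k}L_{k,l-1}\otimes\mathcal F(\{l\})\otimes E_{l,t-1}(L).\tag{2}$$

Suppose all $L_{k,l}$ have dimension at most $D$. Expanding (2) gives at most $(2ndD)^t$ generators of $E_{k,t}(L)$. Each is a product, on disjoint intervals, of at most $t$ basis elements of the ladder and some one-mode indicators. We also use the threshold
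$$\tau(t,D,W)=D\left(D^2(W+1)^{3^t}\right)^{4^t}.$$

> **Algorithm 2: $\mathrm{Demix}_c(H,w)$**
>
> If $c=0$, return $\ker H$. Otherwise:
>
> 1. For each $k=0,\dots,r$, run $\mathrm{Table}_c(H,w,k)$, answering requests by $\mathrm{Demix}_{c-1}(H_b,w')$. Let $W$ be one plus the sum of the widths of all returned trains.
> 2. For $l>k$, let $L^c_{k,l}$ be spanned by the matrix entries of $T_l(x_l)\cdots T_{k+1}(x_{k+1})$ in the table started at $k$. These spaces form a ladder. List the generators $g_1,g_2,\dots$ of $E_{0,c}(L^c)$ as trains in order $\pi_c$.
> 3. Put
> $$W_*=(m^2N+1)(nNW+w),\qquad \tau=\tau(c-1,w^2,W_*),\qquad w''=(2ndw^2\tau)^c.$$
> Run $\mathrm{Demix}_{c-1}(H',w+w'')$ on the family $H'(\lambda,\nu)=H\lambda-\sum_i\nu_ig_i$.
>
> **Output:** the projection of the returned subspace onto the $\lambda$-coordinates. For each basis vector $\lambda$, choose a preimage $(\lambda,\nu)$. Decompose $H\lambda$ into the $c-1$ trains for $H'(\lambda,\nu)$ and the train $\sum_i\nu_ig_i$.

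## 4 Exact Learning with Demix

The learning task is as follows.

**Problem 1.** We are given $\pi_1,\dots,\pi_c$ and $w$, and can query rank-one measurements
$$\sum_{x\in\Sigma^n}f(x)\prod_{i=1}^n v_i(x_i)$$
of an unknown $f\in\mathcal C_c(w)$. If $\mathbb F$ is small, the vectors $v_i$ may lie in an extension field of polynomial size. Find trains $\hat f_j$ in the orders $\pi_j$ with $f=\sum_j\hat f_j$.

Every decomposition returned by Algorithm 2 is correct by construction. The difficulty is to show that Step 3 loses no good vector. We need two structural facts. The first says that a multi-order sum cannot contain, on disjoint sets of modes, one wide factor for each of its orders.

**Proposition 2 (Wide factors).** *Let $I_1,\dots,I_t$ be disjoint, and let $U_j\subseteq\mathcal F(I_j)$ have dimension at most $D$, where $D,W\ge1$. Suppose that the functional $\varphi_j$ vanishes on every $u\in U_j$ with $\operatorname{wd}_j(u)\le\tau(t,D,W)$. Then*
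$$\varphi_1\cdots\varphi_t\,g=0\qquad\text{for all }g\in(U_1\otimes\dots\otimes U_t)\cap\mathcal C_t(W).$$

The second fact turns such vanishing into a decomposition. Below, $\perp$ denotes the annihilator.

**Definition 4 (Null tensor).** Let $(L^j)_{j\in J}$ be ladders, and let $t=|J|$. A tensor $u\in\mathcal F((k,r])$ is *$J$-null* if $\varphi_1\cdots\varphi_tu=0$ for every enumeration $j_1,\dots,j_t$ of $J$, all $k=k_0<k_1<\dots<k_t\le r$, and all $\varphi_i\in(L^{j_i}_{k_{i-1},k_i})^\perp$. For $J=\emptyset$ this means $u=0$.

**Proposition 3 (Gluing).** *Every $J$-null tensor in $\mathcal F((k,r])$ belongs to $\sum_{j\in J}E_{k,|J|}(L^j)$.*

We apply Proposition 3 to the unknown component in order $\pi_c$. One ladder is computed by the algorithm. The others consist of the factors of that component which are narrow in another order. This yields our main result.

**Theorem 1 (Proper learning).** *Over every field, Problem 1 is solved with probability at least $2/3$ in time $(ndw)^{2^{O(2^c)}}$. In particular, for fixed $c$ the time, the number of measurements and the output widths are polynomial in $n,d,w$. Randomness is used only to compute kernels.*

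*The same holds for a sum of $c$ ROABPs of width $w$ and individual degree less than $d$, given their orders and black-box evaluations over a sufficiently large field. In this setting there is also a deterministic algorithm that takes quasi-polynomial time for fixed $c$.*

The components need not be unique, since a tensor that is narrow in two orders can be moved between two components. The next result shows that this is the only ambiguity. By symmetry we state it for the last component.

**Corollary 1 (Recovery of components).** *For fixed $c$ there is $\Gamma=\operatorname{poly}(n,d,w)$ with the following properties. Let $f=\sum_jf_j$ with $\operatorname{wd}_j(f_j)\le w$, and let $(\hat f_j)$ be a successful output in Theorem 1.*

*(a) We have $\hat f_c-f_c=\sum_{j<c}u_j$, where $\operatorname{wd}_j(u_j)\le\Gamma$ and $\operatorname{wd}_c(u_j)\le\Gamma$.*

*(b) Suppose that, for a given prefix of $\pi_c$, neither the column space nor the row space of the unfolding of $f_c$ contains a nonzero element of $\mathcal C_{c-1}(\Gamma)$. Then $f_c$ can be recovered exactly in randomized polynomial time.*

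For example, let $c=2$, $n=4q$ and $f_2=\prod_i\mathbf 1[x_{2i-1}=x_{2i}]$. Let $\pi_2$ be the natural order, and let $\pi_1$ list the odd modes first. The middle unfolding of $f_2$ has rank one, and both factors have width $d^q$ in order $\pi_1$. For large $q$, we can therefore separate $f_2$ from any train of polynomial width in order $\pi_1$.

Several ingredients have precedents. Algorithm 1 is an observation table in the sense of Angluin (1987). Cancelling one summand by a dependency among its restrictions is the idea of Gurjar et al. (2017). The proof of Proposition 2 uses the classical maximal-rank argument for spaces of operators (Flanders 1962; see also Amitsur 1965). It also uses a multilinear form of an inequality of Briët et al. (2024, Theorem 1.13). Condition (b) is an algebraic counterpart of the incoherence conditions in convex demixing (Chandrasekaran et al. 2011; Li et al. 2020).

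## 5 Learning from Membership and Equivalence Queries

A membership query returns one entry $f(x)$. An equivalence query presents a hypothesis and returns either a confirmation or an entry on which it is wrong. Our hypotheses are *read-once programs*. These are directed acyclic graphs whose edges carry constants or functions of one mode, such that every source-to-sink path reads each mode exactly once. The value is the sum over paths of the product of the edge labels.

**Theorem 2 (Exact learning).** *Over every field, given the orders and $w$, a deterministic algorithm learns every $f\in\mathcal C_c(w)$ exactly from membership and equivalence queries in time $(ndw)^{2^{O(c)}}$. Its hypotheses are read-once programs. For fixed $c$, the final hypothesis can be converted into a sum of $c$ trains in the given orders in randomized polynomial time, without further queries.*

The standard simulation of equivalence queries by samples (Angluin 1987) gives PAC learning with membership queries under every distribution. For fixed $c$, Theorem 2 covers:

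- the exclusive-or of $c$ OBDDs with different given orders, by taking $\mathbb F=\mathbb F_2$;
- the probability mass function of a mixture of $c$ hidden Markov models that visit the coordinates in different given orders;
- sums of $c$ set-multilinear depth-three circuits with different given partitions and unbounded top fan-in.

**Products of trains.** Sums cannot be replaced by entrywise products, by a standard variable-copying reduction. A polynomial-size branching program can be made to read $x_1,\dots,x_n$ cyclically. Replace each read by a fresh mode. One train runs the program. A second train, whose order groups the copies of each variable, checks that the copies agree. A membership query to their product either has answer zero or is a query to the program, and examples are translated by copying. Learning products of two trains in known orders would thus predict Boolean formulas with membership queries, which is cryptographically hard (Angluin and Kharitonov 1995).

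## 6 Conclusion

Sums of a constant number of tensor trains in different given orders are exactly learnable in polynomial time, and a decomposition of polynomial width can always be found. The exponents grow quickly with $c$, and we do not claim that the algorithms are practical. Our bounds give polynomial bit complexity over finite fields. We have not bounded bit growth over $\mathbb Q$ or sensitivity to noise. Two questions for future work are whether the dependence on $c$ can be reduced, and whether the intermediate equivalence queries can also be sums of $c$ trains.

## Supplementary Material

We repeatedly use the following fact about finite-dimensional spaces.

$(*)$ A functional that vanishes on an intersection of subspaces is a finite sum of functionals, each of which vanishes on one of the subspaces.

### A. Proof of Proposition 1

In Step 3 each block has at most $m$ forms, so there are at least $mw^2+1$ blocks. Their spans form a decreasing chain of nonzero subspaces of $\Lambda^*$. The chain has at most $m$ distinct terms, so some span occurs $w^2+1$ times. Step 3 is therefore well defined and lowers $\dim\Lambda$.

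There are at most $nN$ additions for each value of $\Lambda$, and the table is closed when $\Lambda=0$. At the start of a pass, $|A_l|\le N-1$ for $l>k$. This gives the stated counts. No element is added twice between resets: if $b\in A_l$, then $\ker H_b\subseteq K_b$ implies $\Lambda_b=\Lambda$.

Let $\lambda$ be good. Write $H\lambda=g+g'$ with $\operatorname{wd}_c(g)\le w$ and $g'\in\mathcal C_{c-1}(w)$. Assume $\lambda\in\Lambda$, and consider the additions made before the next reset.

For $a\in\Sigma^{(k,l]}$, the tensor $g|_a$ depends linearly on the matrix $M_{k+1}(a_{k+1})\cdots M_l(a_l)$ of a train for $g$. These restrictions thus span a space of dimension at most $w^2$.

Suppose that, when $b$ is added, $g|_b$ lies in the span of the earlier $g|_a$, $a\in A_l$. Write $g|_b=\sum_a\gamma_ag|_a$ with at most $w^2$ nonzero coefficients. Then
$$H_b\big(\lambda,(\gamma_a\lambda)_a\big)=g'|_b-\sum_a\gamma_ag'|_a\in\mathcal C_{c-1}(w').$$
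Hence $\lambda\in\Lambda_b$ and $\eta_b(\lambda)=0$.

It follows that at most $w^2$ forms at level $l$ are nonzero at $\lambda$. One of the $w^2+1$ blocks chosen in Step 3 therefore vanishes entirely at $\lambda$, and so does their common span. Thus $\lambda$ remains in $\Lambda$. ∎

### B. Proof of Proposition 2

**Lemma 1.** *Let $\Phi$ have maximal rank in a linear space of matrices over an infinite field. Then $\Psi(\ker\Phi)\subseteq\operatorname{im}\Phi$ for every $\Psi$ in the space.*

*Proof.* Let $\Phi y_1,\dots,\Phi y_\rho$ be a basis of the image. Suppose $\Phi z=0$ and $\Psi z\notin\operatorname{im}\Phi$. The vectors $(\Phi+\epsilon\Psi)y_i$ and $\Psi z$ are independent for $\epsilon=0$, hence also for some $\epsilon\ne0$. They all lie in the image of $\Phi+\epsilon\Psi$, which contradicts maximality. ∎

**Lemma 2.** *Let $G:V_1\times\dots\times V_p\to Z$ be multilinear, and let $\rho\ge1$. Suppose that fixing all arguments but one always gives a map of rank at most $\rho$. Then the values of $G$ span a space of dimension at most $\rho^p$.*

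*Proof.* The cases $p\le1$ are immediate. For $v\in V_1$, let $\Phi_v:V_2\otimes\dots\otimes V_p\to Z$ be the induced map. By induction it has rank at most $\rho^{p-1}$. Choose $v$ so that this rank is maximal. Choose product vectors $y_i$ whose images form a basis of $\operatorname{im}\Phi_v$.

The $y_i$ and $\ker\Phi_v$ span the domain. By Lemma 1, every value of $G$ therefore lies in $\sum_i\{\Phi_{v'}y_i:v'\in V_1\}$. There are at most $\rho^{p-1}$ summands, each of dimension at most $\rho$. ∎

We use Lemma 2 as follows. Divide the row modes of an unfolding into $p$ groups and its column modes into $q$ groups. A *test* keeps one row group and one column group, and contracts every other group with a functional of its own. Then
$$\text{every test has rank at most }\rho\quad\Longrightarrow\quad\text{the unfolding has rank at most }\rho^{pq}.\tag{3}$$
To see this, contract all column groups but one. Lemma 2, applied to the row groups, bounds the rank of the result by $\rho^p$. Now apply Lemma 2 to the column groups.

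**Lemma 3.** *Let $\theta$ map a space $U$ of dimension at most $D$ linearly to matrices. Suppose that $\varphi\in U^*$ vanishes whenever $\operatorname{rank}\theta(u)\le DR$. Then there are matrices $P,P'$ with $P\,\theta(u)\,P'=\varphi(u)\,\mathrm{Id}_R$ for all $u\in U$.*

*Proof.* For a tuple of vectors $v=(v_1,\dots,v_R)$, define $\Phi_v(u_1,\dots,u_R)=\sum_i\theta(u_i)v_i$ on $U^R$. These maps form a linear space. Choose $v$ with $\Phi_v$ of maximal rank. This rank is at most $DR$.

Let $(u_1,\dots,u_R)\in\ker\Phi_v$. Applying Lemma 1 to tuples $v'$ supported in position $i$ shows that $\operatorname{im}\theta(u_i)\subseteq\operatorname{im}\Phi_v$. Hence $\varphi(u_i)=0$.

The functional $(u_1,\dots,u_R)\mapsto\varphi(u_i)$ thus equals $\psi_i\Phi_v$ for some row vector $\psi_i$. Take the $\psi_i$ as the rows of $P$ and the $v_i$ as the columns of $P'$. ∎

We now prove the proposition. For $t=0$ we have $g=0$. Otherwise write $g=\sum_{j\le t}F_j$ with $\operatorname{wd}_j(F_j)\le W$. Put $R=(W+1)^{3^t}$ and $\rho=(D^2R)^{4^t}$, so that $\tau(t,D,W)=D\rho$. The conclusion is linear in each $\varphi_j$, which we regard as a functional on $U_j$.

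*Step 1: one unfolding per order.* For a prefix $S$ of $\pi_j$, let $U_j^S$ be the span of the $u\in U_j$ with $\operatorname{rk}_S(u)\le\rho$. Every element of $U_j^S$ has $\operatorname{rk}_S\le D\rho$. Thus $\varphi_j$ vanishes on $\bigcap_SU_j^S$. By $(*)$, we may assume that $\varphi_j$ vanishes on $U_j^{S_j}$ for one prefix $S_j$.

*Step 2: one test per order.* Divide each $I_j$ into at most $2^t$ groups according to membership in $S_1,\dots,S_t$. For a test $\theta$ of the $S_j$-unfolding on $I_j$, let $U_j^\theta$ be the span of the $u\in U_j$ with $\operatorname{rank}\theta(u)\le DR$.

If $u$ belongs to every $U_j^\theta$, then every test of $u$ has rank at most $D^2R$. By (3), $\operatorname{rk}_{S_j}(u)\le\rho$, and so $\varphi_j(u)=0$. If there is no test, then one side of the unfolding is empty and $\varphi_j=0$ on $U_j$. By $(*)$, we may assume that $\varphi_j$ vanishes on $U_j^{\theta_j}$ for one test $\theta_j$. Let $\alpha_j\subseteq S_j$ and $\beta_j\subseteq I_j\setminus S_j$ be the groups it keeps.

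*Step 3: identity matrices.* Put $R_j=(W+1)^{3^{j-1}}\le R$. On each $I_j$, apply the contractions of $\theta_j$, followed by the matrices of Lemma 3 of size $R_j$. Each operation acts on a single group, so it cannot increase the rank across any $S_i$. Writing $\gamma=\varphi_1\cdots\varphi_tg$, we obtain
$$\gamma\prod_{j=1}^t\mathbf 1[a_j=b_j]=\sum_{j=1}^t\tilde F_j(a_1,b_1,\dots,a_t,b_t),\qquad a_j,b_j\in[R_j].\tag{4}$$
Here $a_j,b_j$ replace the groups $\alpha_j,\beta_j$. The tensor $\tilde F_j$ has rank at most $W$ across a partition of the indices that separates $a_j$ from $b_j$.

*Step 4: elimination.* Write $\tilde F_t$ as a sum of at most $W$ products across its partition. The factors containing $a_t$ do not contain $b_t$. Fixing their other indices in all possible ways gives at most
$$W\prod_{j<t}R_j^2=W(W+1)^{3^{t-1}-1}<R_t$$
vectors in $\mathbb F^{R_t}$. Choose a nonzero $\psi$ that annihilates them, and choose $\chi$ with $\sum_a\psi(a)\chi(a)=1$.

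Contract $a_t$ with $\psi$ and $b_t$ with $\chi$. This kills $\tilde F_t$ and does not increase the ranks of the other terms. We obtain (4) with $t-1$ in place of $t$ and the same $\gamma$. After $t$ repetitions, $\gamma=0$. ∎

### C. Proof of Proposition 3

We use induction on $t=|J|$. The case $t=0$ is the definition. For $t\ge1$, let $u\in\mathcal F((k,r])$ be $J$-null, and put $L_l=\bigcap_{j\in J}L^j_{k,l}$. Then $L_k=\mathbb F$ and $L_l\subseteq L_{l-1}\otimes\mathcal F(\{l\})$.

Let $\Pi_l$ be any projection of $\mathcal F((k,l])$ onto $L_l$, and put $\Delta_l=\Pi_{l-1}\otimes\mathrm{id}-\Pi_l$. Extend these operators by the identity on the later modes. Telescoping gives
$$u=\Pi_ru+\sum_{l>k}\Delta_lu.$$
The first term lies in $L^j_{k,r}\subseteq E_{k,t}(L^j)$ for every $j\in J$.

As an operator on $\mathcal F((k,l])$, $\Delta_l$ vanishes on $L_l$ and has image in $L_{l-1}\otimes\mathcal F(\{l\})$. By $(*)$, $\Delta_lu$ is a sum of terms $p\otimes\varphi u$, where $p\in L_{l-1}\otimes\mathcal F(\{l\})$ and $\varphi\in(L^j_{k,l})^\perp$ for some $j\in J$.

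For such a term, $\varphi u\in\mathcal F((l,r])$ is $(J\setminus\{j\})$-null. By induction it lies in $\sum_{i\ne j}E_{l,t-1}(L^i)$. Since $p\in L^i_{k,l-1}\otimes\mathcal F(\{l\})$ for every $i\in J$, equation (2) puts $p\otimes\varphi u$ in $\sum_{i\ne j}E_{k,t}(L^i)$. ∎

### D. Proof of Theorem 1

**No good vector is lost.** We prove by induction on $c$ that, with exact kernels, $\mathrm{Demix}_c(H,w)$ retains every good vector. This is clear for $c=0$. For $c\ge1$, let $H\lambda=g+g'$ with $\operatorname{wd}_c(g)\le w$ and $g'\in\mathcal C_{c-1}(w)$.

Fix a train $g=M_1\cdots M_r$ of width at most $w$. Let $\mathcal M_{k,l}$ be the span of the entries of $M_{k+1}\cdots M_l$, with $\mathcal M_{k,k}=\mathbb F$. Its dimension is at most $w^2$. For $j<c$, define
$$L^j_{k,l}=\operatorname{span}\{u\in\mathcal M_{k,l}:\operatorname{wd}_j(u)\le\tau\}.\tag{5}$$
Fixing mode $l$ maps $\mathcal M_{k,l}$ into $\mathcal M_{k,l-1}$ and does not increase width. Hence $L^j$ is a ladder. Its spaces have bases with $\operatorname{wd}_j\le\tau$, so the count of generators after (2) gives
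$$\operatorname{wd}_j(u)\le(2ndw^2\tau)^c=w''\qquad\text{for all }u\in E_{0,c}(L^j).\tag{6}$$

We claim that $g$ is $[c]$-null for $L^1,\dots,L^c$. Take intervals and functionals as in Definition 4. Let $\varphi\in(L^c_{k,l})^\perp$ be the functional assigned to the ladder $L^c$. Since $\dim L^c_{k,l}\le m^2N$, its annihilator is spanned by functionals supported on at most $m^2N+1$ assignments. We may assume that $\varphi$ is one of these.

By induction, the requests of the table started at $k$ are answered validly. By Proposition 1, its subspace contains $\lambda$. Moreover, $H_b(K_b)\subseteq\mathcal C_{c-1}(W)$ by the choice of $W$. Write $T(a)=T_l(a_l)\cdots T_{k+1}(a_{k+1})$. Iterating (1) gives
$$(H\lambda)|_a-\langle T(a)\lambda\rangle\in\mathcal C_{c-1}(nNW)\qquad\text{for all }a\in\Sigma^{(k,l]}.$$
The choice of $\varphi$ means that $\sum_a\varphi(a)T(a)=0$. Therefore
$$\varphi g=\sum_a\varphi(a)\Big((H\lambda)|_a-\langle T(a)\lambda\rangle-g'|_a\Big)\in\mathcal C_{c-1}(W_*).$$

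Now fix the modes after the last interval arbitrarily. The resulting restriction of $\varphi g$ lies in $\mathcal C_{c-1}(W_*)$. By the train for $g$, it also lies in the tensor product of the spaces $\mathcal M$ of the other $c-1$ intervals. By (5), the remaining functionals satisfy the hypothesis of Proposition 2, so they annihilate this restriction. This proves the claim.

Proposition 3 and (6) now give $g-e\in\mathcal C_{c-1}(w'')$ for some $e=\sum_i\nu_ig_i\in E_{0,c}(L^c)$. Thus $(\lambda,\nu)$ is $(c-1,w+w'')$-good for $H'$. By induction, Step 3 retains it.

**Running time.** Every family that occurs consists, up to sign, of restrictions of $f$ and explicit trains. Let $Q$ be $ndmw$ plus the total size of the explicit trains in the family. We show that the cost, including the size of the output and of all kernel requests, is at most $Q^{e_c}$ for a suitable $e_c\ge1$.

Step 1 makes $Q^{O(1)}$ recursive calls of size $Q^{O(1)}$, so $W\le Q^{O(e_{c-1})}$. Step 2 produces trains of total size $Q^{O(c)}$. By the formula for $\tau$, the call in Step 3 has size $Q^{O(c\,12^ce_{c-1})}$. All other work is linear algebra on these data. Hence we can take $e_c\le2^{O(c)}e_{c-1}^2$, which gives $e_c=2^{O(2^c)}$.

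**Kernels.** We can take a rank-one measurement of any member of a family. For a restriction of $f$, we use unit vectors on the fixed modes. Measure all $m$ members at $m$ independent random tuples of vectors, with coordinates drawn uniformly from a finite set $\Omega$.

Suppose the family has rank $\rho$. Product functionals span the dual of $\mathcal F(X)$. Hence some $\rho\times\rho$ minor of the measurement matrix is a nonzero polynomial in the random coordinates, of degree at most $mn$. By the Schwartz–Zippel lemma, the matrix has kernel $\ker H$ except with probability $mn/|\Omega|$. A set $\Omega$ of size polynomial in the time bound makes all kernels correct with probability at least $2/3$. If $\Omega$ lies in an extension field, the reduced echelon basis of a correct kernel still has entries in $\mathbb F$.

**ROABPs.** Choose $\Sigma\subseteq\mathbb F$ of size $d$. Interpolation identifies polynomials of individual degree less than $d$ with tensors, and ROABPs with trains of the same width. The preceding argument applies to random evaluations, with degree bound $mnd$.

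For the deterministic claim, we use the hitting set of Gurjar et al. (2017, Theorem 4.9 of the arXiv version). In time $(nd\omega)^{O(c2^c\log(nd\omega))}$, they construct a set of points on which no nonzero sum of $c$ ROABPs of width $\omega$ vanishes identically. Every linear combination of members of one of our families is such a sum, with $\omega=\operatorname{poly}(n,d,w)$. Evaluation on this set therefore gives the exact kernel. ∎

### E. Proof of Corollary 1

Let $W$ be $w$ plus the bound on the output widths, and put
$$u=\hat f_c-f_c=\sum_{j<c}(f_j-\hat f_j).$$
Then $\operatorname{wd}_c(u)\le W$ and $u\in\mathcal C_{c-1}(W)$.

(a) Define ladders by (5) from a train for $u$, with threshold $\tau=\tau(c-1,W^2,W)$. Proposition 2, applied after fixing the modes beyond the last interval, shows that $u$ is $[c-1]$-null. By Proposition 3, $u=\sum_{j<c}u_j$ with $u_j\in E_{0,c-1}(L^j)$.

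Every element of $\mathcal M_{k,l}$ is a combination of at most $W^2$ trains of width at most $W$, so it has $\operatorname{wd}_c\le W^3$. Counting generators bounds both $\operatorname{wd}_j(u_j)$ and $\operatorname{wd}_c(u_j)$ by $(2ndW^5\tau)^{c-1}$.

(b) Denote the column and row spaces of the given unfolding by $U^\circ,V^\circ$ for $f_c$, by $U',V'$ for $u$, and by $U,V$ for $\hat f_c$. The spaces $U'$ and $V'$ are each spanned by at most $W$ restrictions of $u$, so they lie in $\mathcal C_{c-1}(W^2)$.

Compute bases of $U$ and $V$ from the train $\hat f_c$, and run $\mathrm{Demix}_{c-1}$ on each with parameter $W^2$. The returned spaces of tensors lie in $\mathcal C_{c-1}(\Gamma_0)$ for a polynomial bound $\Gamma_0$. Take $\Gamma\ge\Gamma_0+W^2$, large enough also for (a).

The hypothesis gives $U^\circ\cap U'=0$ and $V^\circ\cap V'=0$. Hence $U=U^\circ\oplus U'$ and $V=V^\circ\oplus V'$. The returned subspace of $U$ contains $U'$. If it contains $y^\circ+y'$ with $y^\circ\in U^\circ$ and $y'\in U'$, then $y^\circ\in\mathcal C_{c-1}(\Gamma)$, so $y^\circ=0$. We have therefore computed $U'$, and likewise $V'$.

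Contracting $\hat f_c\in U\otimes V$ with all functionals on $V$ that vanish on $V'$ gives exactly $U^\circ$. Finally, apply the projection onto $U^\circ$ along $U'$ to the first factor of $\hat f_c$. The result is $f_c$. ∎

### F. Proof of Theorem 2

We construct an online learner for a family $H$ whose entries can be queried. It maintains a subspace $\Lambda$ containing all $(c,w)$-good vectors, and a linear hypothesis $\hat H:\Lambda\to\mathcal F(X)$. A counterexample is a pair $(\lambda,x)$ with $\lambda\in\Lambda$ and $(\hat H\lambda)(x)\ne(H\lambda)(x)$. Let $B_c(m,w)$ bound the number of counterexamples for families with at most $m$ members.

**The case $c=0$.** Start with $\Lambda=\mathbb F^m$, and always use $\hat H=0$. On a counterexample $(\lambda,x)$, intersect $\Lambda$ with $\{\mu:(H\mu)(x)=0\}$. This retains $\ker H$ and lowers the dimension, so $B_0(m,w)\le m$.

**Hypotheses for $c\ge1$.** Run $\mathrm{Table}_c(H,w,0)$. In each pass, create a fresh learner with parameters $(c-1,w')$ for every $H_b$, and let $K_b$ be its current subspace. When the table is closed, put $z^l=T_l(x_l)\cdots T_1(x_1)\lambda$, with $z^0=\lambda$, and define
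$$(\hat H\lambda)(x)=\langle z^r\rangle+\sum_{l=1}^r\sum_{a\in A_{l-1}}\hat H_{ax_l}\big(z^{l-1}_a,\;s_{ax_l}z^{l-1}_a\big)(x_{l+1},\dots,x_r).\tag{7}$$
The map $z^r\mapsto\langle z^r\rangle$ is a scalar linear form, whose coefficients are obtained by membership queries.

Formula (7) is a read-once program with one source for each basis vector of $\Lambda$. Its level-$l$ nodes are a basis of $\Lambda^{A_l}$. An edge reading $x_l$ goes either to the next level or to a source of a sublearner's program on the remaining modes.

**Updates.** By (1), the true value $(H\lambda)(x)$ is given by (7) with each $\hat H_b$ replaced by $H_b$. On a counterexample, some term must therefore differ from its true value. Find such a term by membership queries, and pass it as a counterexample to the corresponding sublearner. Its argument lies in $K_b$, as required.

Then repeat the closedness test with the updated $K_b$. If the table is still closed, keep the sublearners and recompute the maps $s_b$. Otherwise continue Algorithm 1 from Step 2.

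**Bounds.** Every $K_b$ is a valid answer whenever it is used, and a new pass begins only after an addition. The proof of Proposition 1 therefore applies to the whole run. Good vectors are retained, and at most $(mnN+1)ndN$ sublearners are ever created. Each counterexample is passed to one of them, so
$$B_c(m,w)\le(mnN+1)\,ndN\;B_{c-1}(mN,w').$$
The parameters grow by a fixed polynomial at each of the $c$ levels. Starting from $m=1$, the total number of learners, the number of counterexamples, the hypothesis sizes and the work per update are all $(ndw)^{2^{O(c)}}$.

For $H1=f$, the vector $1$ is good, so $\hat H1$ is always defined. We present it as the equivalence query until it is accepted.

Finally, a rank-one measurement of a read-once program is computed by replacing each edge label $p(x_i)$ with $\sum_\sigma v_i(\sigma)p(\sigma)$. This is valid because every path reads each mode exactly once, and it also works over extension fields. We can thus apply Theorem 1 to the accepted hypothesis without further queries. ∎
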